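# SHARP BOUNDS ON THE KARUSH–KUHN–TUCKER RESIDUAL FOR A FRACTIONAL MULTIOBJECTIVE OPTIMIZATION PROBLEM WITH A RANK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the Karush–Kuhn–Tucker rule for fractional multiobjective problems survives on the set of real matrices of rank at most $r$, where the Guignard constraint qualification holds everywhere. At a weak local Pareto minimal point of rank $r-k$, $k\ge1$, the rule is valid for all problems with $n$ smooth ratios if and only if $n<(k+1)(k+2)/2$. For every $n$, it holds up to a relative residual of order at most $\min\{1,k^{-1}\sqrt{\log(2+n/k^2)}\}$ in the Frobenius norm. We prove a matching lower bound when $n$ exceeds the threshold by a fixed factor and the matrices have at least $r+k$ rows and columns. We also bound the least rank of a residual independently of the size of the matrices. The upper bounds hold for set-valued ratios, in terms of upper semi-regular convexificators (finite ones for the norm, bounded ones for the rank).

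**Mathematics Subject Classification.** 90C29, 90C32, 90C46, 15A03, 46B09.

**Keywords.** Convexificators, fractional optimization, Guignard constraint qualification, rank constraint, rank reduction, lower bounds.

## 1. Introduction

The Guignard constraint qualification is the weakest one that yields Karush–Kuhn–Tucker (KKT) multipliers for every smooth scalar objective. Gadhi, Hamdaoui, El Idrissi and Rahou ([9], Thm. 3.4) stated a KKT rule for set-valued fractional multiobjective problems under a nonsmooth version of it. Their argument requires a convex tangent cone, and the rule can fail otherwise (Example 2.4). This gap between one and several objectives is known; see Aghezzaf and Hachimi [1]. Haeser and Ramos [10] characterized the smooth constraint systems for which a multiobjective rule holds, and Stein and Volk [17] extended their approach to other solution concepts. These characterizations do not measure by how much the rule fails on a given feasible set.

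We answer this quantitative question for the rank constraint. Let $1\le r<\min\{a,b\}$, let $\mathbb M=\mathbb R^{a\times b}$, and let
$$C=\{X\in\mathbb M:\operatorname{rank}X\le r\}=\{X\in\mathbb M:\phi_t(X)=0\ \text{ for all }t\},$$
where the $\phi_t$ are the minors of order $r+1$. Let $F_i,G_i:\mathbb M\rightrightarrows\mathbb R$, $i=1,\dots,n$, be locally Lipschitz with nonempty compact values, such that $F_i(X)\subset[0,\infty)$ and $G_i(X)\subset(0,\infty)$ for $X\in C$. We consider
$$(P):\quad \min\ H(X)\quad\text{subject to }X\in C,$$
where
$$H(X)=\{(y_1/z_1,\dots,y_n/z_n):y_i\in F_i(X),\ z_i\in G_i(X)\}.$$
A pair $(\bar X,\bar h)$ with $\bar X\in C$ and $\bar h\in H(\bar X)$ is a *weak local Pareto minimal point* if $h-\bar h\notin-\operatorname{int}\mathbb R^n_+$ for all $X\in C$ near $\bar X$ and all $h\in H(X)$.

The qualification of [9] holds at every point of $C$. If $\operatorname{rank}\bar X=r-k$ with $k\ge1$, the rule of [9] reads $0\in K$, where $K$ is a compact convex set built from the convexificators of the objectives. We call the elements of $K$ *residuals*. Put
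$$N_k=\frac{(k+1)(k+2)}2,\qquad \omega(n,k)=\frac{\sqrt{\log(2+n/k^2)}}{k}.$$
For $n$ smooth ratios, let $\varepsilon_n(\bar X)$ be the worst possible distance from $0$ to $K$, when $K$ is normalized to lie in the Frobenius unit ball. We prove the following.

1. $\varepsilon_n(\bar X)=0$ if and only if $n<N_k$.
2. $\varepsilon_n(\bar X)\le c\min\{1,\omega(n,k)\}$ with an absolute constant $c$. The reverse inequality holds, with a constant depending only on $\eta>0$, if $n\ge(1+\eta)N_k$ and $\min\{a,b\}\ge r+k$.
3. Some residual has rank at most $\max\{0,\frac{n-1}k-\frac{k+1}2\}$. For large enough matrices, this determines within a factor $4$ the number of ratios needed to force a given rank.

Thus the rule first fails with about $k^2/2$ objectives, while a residual of fixed size requires a number of objectives exponential in $k^2$.

For one smooth objective, the vanishing of the gradient at rank-deficient minimizers is known; see Schneider and Uschmajew [15]. For several smooth objectives, the limiting normal cone computed by Hosseini, Luke and Uschmajew [11] gives a residual of rank at most $\min\{a,b\}-r$. That bound grows with the matrices and does not control the norm. The number $N_k$ comes from the classical dimension count of Meshulam [12], Barvinok [5] and Pataki [13], from which the "if" part of the first statement also follows.

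The second statement is the main result. It rests on a rank reduction estimate (Proposition 3.4): any $n$ linear measurements of norm at most one of a matrix of norm one are reproduced, within $c\,\omega(n,k)$, by a matrix of rank at most $k$. Randomized rank reduction for semidefinite systems was studied by So, Ye and Zhang [16]. The closest result we know is the bipartite Johnson–Lindenstrauss theorem of Alon and Klartag [3], which yields our estimate for product families $u_iv_j^\top$ of rank-one measurements. Here the measurements are arbitrary.

Section 2 contains the definitions and tools. The optimality conditions are proved in Section 3 and the lower bounds in Section 4. Section 5 concludes.

## 2. Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|=\langle A,A\rangle^{1/2}$. The set of matrices of rank at most $k$, of the size under consideration, is $\mathcal R_k$. The symbols $\operatorname{conv}$, $\operatorname{cone}$, $T(C,X)$ and $(\cdot)^-$ denote the convex hull, the convex conic hull, the contingent cone and the negative polar cone. For $X\in\mathbb M$, let
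$$\mathcal N(X)=\{A\in\mathbb M:X^\top A=0,\ AX^\top=0\}.$$
Its orthogonal complement consists of the matrices $PX+XQ$ with $P\in\mathbb R^{a\times a}$ and $Q\in\mathbb R^{b\times b}$. The letters $c,c_0,c_1,c_2$ denote positive absolute constants.

**Definition 2.1** ([8])**.** A closed set $\partial^*f(X)$ is an *upper semi-regular convexificator* of $f:\mathbb M\to\mathbb R$ at $X$ if
$$\limsup_{t\searrow0}\frac{f(X+tD)-f(X)}t\le\sup_{A\in\partial^*f(X)}\langle A,D\rangle\quad\text{for all }D\in\mathbb M.$$

For a smooth function we always take $\partial^*f(X)=\{\nabla f(X)\}$. The qualification of [9] then takes the following form for $C$.

**Definition 2.2.** The *Guignard constraint qualification* holds at $X\in C$ if $T(C,X)^-\subset\operatorname{cone}\Lambda(X)$, where $\Lambda(X)$ is the set of all $\pm\nabla\phi_t(X)$.

**Proposition 2.3.** *The Guignard constraint qualification holds at every $X\in C$. More precisely, $T(C,X)^-=\operatorname{cone}\Lambda(X)=\{0\}$ if $\operatorname{rank}X<r$, and $T(C,X)^-\subset\mathcal N(X)\subset\operatorname{cone}\Lambda(X)$ if $\operatorname{rank}X=r$.*

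*Proof.* Let $\operatorname{rank}X<r$. Then $X+\mathcal R_1\subset C$, so $T(C,X)^-=\{0\}$. Each entry of $\nabla\phi_t(X)$ is zero or, up to sign, a minor of order $r$. Hence $\nabla\phi_t(X)=0$.

Let $\operatorname{rank}X=r$. By the Cauchy–Binet formula, the span of the $\phi_t$ is invariant under orthogonal changes of bases. So we may assume that $X$ is diagonal, with its first $r$ diagonal entries nonzero. Let $E_{ij}$ be the matrix units. If $i\le r$ or $j\le r$, the line $X+\mathbb RE_{ij}$ lies in $C$. Thus
$$T(C,X)^-\subset\operatorname{span}\{E_{ij}:i,j>r\}=\mathcal N(X).$$
For $i,j>r$, the gradient of the minor with rows $1,\dots,r,i$ and columns $1,\dots,r,j$ is a nonzero multiple of $E_{ij}$. □

The next example shows that Theorem 3.4 of [9] cannot be applied as stated. Its data are smooth, so the calculus of convexificators plays no role in it.

**Example 2.4.** Take the feasible set $\{x\in\mathbb R^2_+:x_1x_2=0\}$ of ([9], Ex. 3.2). The Guignard constraint qualification holds at $0$, and the constraint gradients generate $-\mathbb R_+^2$. The origin is Pareto minimal for the objectives $e^{x_1-2x_2}$ and $e^{x_2-2x_1}$, with denominators $1$. However, every vector of $\operatorname{conv}\{(1,-2),(-2,1)\}-\mathbb R_+^2$ has coordinate sum at most $-1$. So no KKT multipliers exist.

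We use the minimax theorem for biaffine functions on a product of two convex sets, one of which is compact. We also use the subgaussian norm
$$\|\zeta\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(\zeta^2/t^2)\le2\}.$$
If $\|\zeta\|_{\psi_2}\le t$, then $\mathbb P(|\zeta|>u)\le2e^{-u^2/t^2}$ for $u>0$.

**Proposition 2.5** ([18], Thm. 5.2.7)**.** *Let $O$ be uniformly distributed on $SO(m)$, $m\ge2$, and let $f:SO(m)\to\mathbb R$ be $L$-Lipschitz for the Frobenius norm. Then $\|f(O)-\mathbb Ef(O)\|_{\psi_2}\le c_0L/\sqrt m$.*

## 3. Necessary optimality conditions

Throughout this section, $(\bar X,\bar h)$ is a weak local Pareto minimal point of $(P)$. The support functions
$$\sigma_i(X)=\min F_i(X),\qquad\xi_i(X)=\max G_i(X)$$
are locally Lipschitz. We fix bounded upper semi-regular convexificators of $\sigma_i$ and $-\xi_i$ at $\bar X$, and put
$$K=\operatorname{conv}\bigcup_{i=1}^n\big[\partial^*\sigma_i(\bar X)+\bar h_i\,\partial^*(-\xi_i)(\bar X)\big],\qquad K_0=K\cap\mathcal N(\bar X).$$
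Both sets are compact and convex. The multiplier rule of [9] is
$$0\in K+\operatorname{cone}\Lambda(\bar X).\tag{3.1}$$

**Lemma 3.1.** *Let $\operatorname{rank}\bar X=r-k$ with $k\ge0$. Then $K_0\neq\emptyset$ and*
$$\max_{A\in K_0}\langle A,Y\rangle\ge0\quad\text{for all }Y\in\mathcal R_k.\tag{3.2}$$

*Proof.* Let $Y\in\mathcal R_k$ and $D=P\bar X+\bar XQ+Y$. The curve
$$X(t)=(I+tP)\bar X(I+tQ)+tY=\bar X+tD+O(t^2)$$
lies in $C$. Suppose that $\max_{A\in K}\langle A,D\rangle<0$. Since $\bar h\in H(\bar X)$ and $\bar h_i\ge0$, each function $\sigma_i-\bar h_i\xi_i$ is nonpositive at $\bar X$ and has a negative upper Dini derivative in the direction $D$. It is locally Lipschitz, so it is negative at $X(t)$ for small $t>0$. The vector with components $\sigma_i(X(t))/\xi_i(X(t))$ then belongs to $H(X(t))$ and is smaller than $\bar h$ in every component. This contradicts minimality.

Hence
$$\inf_{D'\in\mathcal N(\bar X)^\perp}\ \max_{A\in K}\langle A,D'+Y\rangle\ge0.$$
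By the minimax theorem, some $A\in K$ satisfies $\langle A,D'+Y\rangle\ge0$ for all $D'\in\mathcal N(\bar X)^\perp$. Thus $A\in K_0$ and $\langle A,Y\rangle\ge0$. □

By Proposition 2.3 and Lemma 3.1, (3.1) always holds when $k=0$. When $k\ge1$, it is equivalent to $0\in K$.

To exploit (3.2), we have to replace an arbitrary descent direction by one of low rank. We start with a random replacement.

**Lemma 3.2.** *For every $X\in\mathbb M$ and every integer $q\ge1$, there is a random matrix $Y\in\mathcal R_{3q}$ such that*
$$\|\langle A,X-Y\rangle\|_{\psi_2}\le\frac{c_1}q\|A\|\,\|X\|\quad\text{for all }A\in\mathbb M.$$

*Proof.* Add zero rows and columns so that all matrices are square of order $2^{J+1}q$, with $J\ge1$. Deleting them from $Y$ at the end neither increases its rank nor changes $\langle A,Y\rangle$. By the singular value decomposition, we may assume that $X=\operatorname{diag}(s_1,s_2,\dots)$ with $s_1\ge s_2\ge\dots\ge0$.

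For $1\le j\le J$, put
$$m_j=2^jq,\qquad D_j=\operatorname{diag}(s_i:m_j<i\le2m_j),\qquad w_j=\sqrt{m_j}\,s_{m_j}.$$
The entries of $D_j$ are at most $w_j/\sqrt{m_j}$, and
$$\sum_jw_j^2\le2\sum_j\ \sum_{m_j/2<i\le m_j}s_i^2\le2\|X\|^2.\tag{3.3}$$

Let $O_j$ be independent and uniformly distributed on $SO(m_j)$, and let $W_j$ consist of the first $q$ columns of $O_j$. Then $\mathbb EW_j=0$ and $\mathbb EW_jW_j^\top=(q/m_j)I$. Stack the matrices
$$Z_j=\sqrt{m_j/q}\;D_j^{1/2}W_j$$
into a single matrix $Z$ with $q$ columns, and set
$$Y=\operatorname{diag}(s_1,\dots,s_{2q})\oplus ZZ^\top.$$
Then $\operatorname{rank}Y\le3q$ and $\mathbb EY=X$.

Let $A_{jl}$ be the block of $A$ in the rows of $D_j$ and the columns of $D_l$. We have $\langle A,Y-X\rangle=\sum_{j,l}(f_{jl}-\mathbb Ef_{jl})$, where
$$f_{jl}=\langle B_{jl},W_jW_l^\top\rangle,\qquad B_{jl}=\frac{\sqrt{m_jm_l}}q\,D_j^{1/2}A_{jl}D_l^{1/2}.$$
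Moreover,
$$\|B_{jl}\|\le q^{-1}(m_jm_l)^{1/4}\sqrt{w_jw_l}\,\|A_{jl}\|.$$

The function $f_{jj}$ is $2\|B_{jj}\|$-Lipschitz in $O_j$. For $j\ne l$, condition on $O_{\min\{j,l\}}$. Then $f_{jl}$ has mean zero and is $\|B_{jl}\|$-Lipschitz in $O_{\max\{j,l\}}$. In both cases, Proposition 2.5 gives
$$\|f_{jl}-\mathbb Ef_{jl}\|_{\psi_2}\le\frac{2c_0\|B_{jl}\|}{\sqrt{\max\{m_j,m_l\}}}\le\frac{2c_0}q\,2^{-|j-l|/4}\sqrt{w_jw_l}\,\|A_{jl}\|.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\langle A,X-Y\rangle\|_{\psi_2}\le\frac{2c_0}q\Big(\sum_{j,l}2^{-|j-l|/2}w_jw_l\Big)^{1/2}\|A\|.$$
Since $2w_jw_l\le w_j^2+w_l^2$ and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, the double sum is at most $12\|X\|^2$ by (3.3). So $c_1=7c_0$ works. □

For matrices $A_1,\dots,A_M\in\mathbb M$ of norm at most $1$, write
$$|Z|_{\mathcal A}=\max_{1\le i\le M}|\langle A_i,Z\rangle|.$$
A union bound in Lemma 3.2 would give an error of order $\sqrt{\log(2M)}/q$, which is not optimal. The next step uses Maurey's sampling argument [14], in the localized form found in Bellec [6].

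**Lemma 3.3.** *For every $X\in\mathbb M$ and every integer $q\ge1$, one can write $X=Y+X'+Z$ with*
$$\operatorname{rank}Y\le3q,\qquad\|X'\|\le\tfrac12\|X\|,\qquad|Z|_{\mathcal A}\le c_2\,\omega(M,q)\|X\|.$$

*Proof.* Assume that $\|X\|=1$. Fix an absolute constant $\gamma\in(0,1)$ so small that
$$\gamma\big(2+\log_2(10e/\gamma)\big)<1/(4c_1^2).$$
Put $c_2=\gamma^{-1/2}$, $\ell=\log(2+M/q^2)$ and $\nu=\lfloor\gamma q^2/\ell\rfloor$. If $\nu=0$, then $c_2\,\omega(M,q)>1$, and we take $Y=X'=0$. From now on $\nu\ge1$, so that $\nu\ge\gamma q^2/(2\ell)$.

Let $\mathcal S$ be the set of averages of $\nu$ elements of $\{\pm A_1,\dots,\pm A_M\}$, with repetitions allowed. Then
$$|\mathcal S|\le\binom{2M+\nu}{\nu}\le\big(e(1+2M/\nu)\big)^\nu,\qquad 1+\frac{2M}\nu\le1+\frac{4\ell e^\ell}\gamma\le\frac{5e^{2\ell}}\gamma.$$
As $\ell\ge\log2$, it follows that
$$\log(2|\mathcal S|)\le\nu\big(2\ell+\log(10e/\gamma)\big)<q^2/(4c_1^2).$$

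Let $Y$ be given by Lemma 3.2. For each $B\in\mathcal S$, the inequality
$$|\langle B,X-Y\rangle|\le\tfrac12\|B\|\tag{3.4}$$
fails with probability at most $2\exp(-q^2/(4c_1^2))$. So we can fix a realization of $Y$ for which (3.4) holds on all of $\mathcal S$.

Let $\mathcal P=\operatorname{conv}\{\pm A_i\}$ and $A\in\mathcal P$. Then $A$ is the mean of a random element of $\{\pm A_i\}$. The average $B\in\mathcal S$ of $\nu$ independent copies satisfies $\mathbb EB=A$ and $\mathbb E\|B-A\|^2\le1/\nu$. Taking expectations in (3.4), we get
$$\langle A,X-Y\rangle\le\tfrac12\mathbb E\|B\|\le\tfrac12\|A\|+\frac1{2\sqrt\nu}.$$
By the minimax theorem,
$$\min_{\|X'\|\le1/2}|X-Y-X'|_{\mathcal A}=\max_{A\in\mathcal P}\Big(\langle A,X-Y\rangle-\tfrac12\|A\|\Big)\le\frac1{2\sqrt\nu}\le c_2\,\omega(M,q).$$
Take a minimizer $X'$ and $Z=X-Y-X'$. □

We now iterate with geometrically decreasing ranks, a device used by Alon and Klartag [3].

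**Proposition 3.4.** *Let $A_1,\dots,A_M\in\mathbb M$ have norm at most $1$. For every $X\in\mathbb M$ and every integer $k\ge1$, there is $Y\in\mathcal R_k$ such that*
$$\max_{1\le i\le M}|\langle A_i,X-Y\rangle|\le c\,\omega(M,k)\|X\|.$$

*Proof.* Assume that $\|X\|=1$. Put $t_j=\frac k9(\frac23)^j$ for $j\ge0$, and let $J$ be the first index with $t_J<1$. For $j<J$, put $q_j=\lfloor t_j\rfloor\ge t_j/2$. Starting from $X_0=X$, apply Lemma 3.3 with $q=q_j$ to write $X_j=Y_j+X_{j+1}+Z_j$. Then $\|X_j\|\le2^{-j}$, and $Y=\sum_{j<J}Y_j$ has rank at most $3\sum_{j\ge0}t_j=k$.

The ratio $u_j=k/q_j$ lies in $[1,18(3/2)^j]$. Hence
$$\log(2+M/q_j^2)\le\log(2+M/k^2)+2\log u_j\le10(1+j)\log(2+M/k^2).$$
Therefore
$$|Z_j|_{\mathcal A}\le18c_2\,(3/4)^j\sqrt{10(1+j)}\;\omega(M,k),$$
and these bounds are summable in $j$. Also $|X_J|_{\mathcal A}\le2^{-J}<9/k\le11\,\omega(M,k)$. The claim follows from $X-Y=X_J+\sum_{j<J}Z_j$. □

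Our first optimality condition concerns finite convexificators.

**Theorem 3.5.** *Let $\operatorname{rank}\bar X=r-k$ with $k\ge1$. Suppose that $K$ is the convex hull of $M$ matrices of norm at most $R$. Then there exists $A\in K_0$ such that*
$$\|A\|\le R\min\{1,c\,\omega(M,k)\}.$$

*Proof.* Let $A^*$ be the element of least norm of $K_0$. Clearly $\|A^*\|\le R$. Suppose that $A^*\ne0$, and put $X=-A^*/\|A^*\|$. Then $\langle A,X\rangle\le-\|A^*\|$ for all $A\in K_0$. Proposition 3.4 gives $Y\in\mathcal R_k$ with $|\langle A,X-Y\rangle|\le cR\,\omega(M,k)$ for all $A\in K$. By (3.2),
$$0\le\max_{A\in K_0}\langle A,Y\rangle\le-\|A^*\|+cR\,\omega(M,k).\qquad\square$$

The second condition allows arbitrary bounded convexificators. Its proof combines a factorization as in Burer and Monteiro [7], an index count of the kind used by Agrachev and Sarychev [2], and the rank reduction step of [5, 13].

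**Theorem 3.6.** *Let $\operatorname{rank}\bar X=r-k$ with $k\ge1$, and let $d$ be the affine dimension of $K$. Then there exists $A\in K_0$ such that*
$$\operatorname{rank}A\le\max\Big\{0,\ \frac dk-\frac{k+1}2\Big\}.$$
*In particular, (3.1) holds if $d+1<N_k$.*

*Proof.* Suppose that the least rank $\rho$ of an element of $K_0$ is positive. We have to show that
$$k\rho+k(k+1)/2\le d.\tag{3.5}$$
This also gives the last assertion, since the left-hand side is at least $N_k-1$.

By compactness, there is $\epsilon>0$ smaller than the $\rho$-th singular value of every element of $K_0$. Let $L=\operatorname{span}(K_0-K_0)$, so that $\dim L\le d$. Let $\Psi$ be the convolution of the support function of $K_0$ with a smooth, compactly supported probability density. Then $\Psi$ is smooth and $\nabla\Psi$ takes its values in $K_0$. Hence $\Psi$ is affine on every line orthogonal to $L$. It differs from the support function by a bounded amount, so it is bounded below on $\mathcal R_k$ by (3.2).

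Consequently, the function
$$\Phi(U,V)=\Psi(UV^\top)+\frac\epsilon2\big(\|U\|^2+\|V\|^2\big),\qquad U\in\mathbb R^{a\times k},\ V\in\mathbb R^{b\times k},$$
attains its minimum. Let $(U,V)$ be any minimizer and $A=\nabla\Psi(UV^\top)\in K_0$. Stationarity gives
$$AV=-\epsilon U,\qquad A^\top U=-\epsilon V,\qquad\text{and hence}\quad U^\top U=V^\top V.\tag{3.6}$$
Let $s_1,\dots,s_\rho>\epsilon$ be the largest singular values of $A$, with orthonormal left and right singular vectors $u_j$ and $v_j$. Since $AA^\top U=\epsilon^2U$ and $A^\top AV=\epsilon^2V$, we have $U^\top u_j=0$ and $V^\top v_j=0$.

– *Every minimizer has $\operatorname{rank}U=k$.* Otherwise $Uz=0$ for a unit vector $z$, and $Vz=0$ by (3.6). Then
$$\Phi(U+tu_1z^\top,V-tv_1z^\top)=\Phi(U,V)+(\epsilon-s_1)t^2+o(t^2),$$
which contradicts minimality.

– *Inequality (3.5) holds.* For a symmetric $k\times k$ matrix $S$ and $z_1,\dots,z_\rho\in\mathbb R^k$, put
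$$\dot U=US+\sum_ju_jz_j^\top,\qquad\dot V=VS-\sum_jv_jz_j^\top.$$
If (3.5) fails, some nonzero choice of $(S,z_1,\dots,z_\rho)$ makes $\dot UV^\top+U\dot V^\top$ orthogonal to $L$. The Hessian of $\Psi$ vanishes in this direction. By (3.6), the second derivative of $\Phi(U+t\dot U,V+t\dot V)$ at $t=0$ is then
$$2\langle A\dot V,\dot U\rangle+\epsilon\big(\|\dot U\|^2+\|\dot V\|^2\big)=-2\sum_j(s_j-\epsilon)\|z_j\|^2.$$
Minimality forces all $z_j=0$. Thus $S\ne0$ and $USV^\top\perp L$.

The interval of those $t$ for which $I+tS$ is positive semidefinite contains $0$ in its interior and has a finite endpoint. On it, the function
$$t\mapsto\Phi\big(U(I+tS)^{1/2},V(I+tS)^{1/2}\big)$$
is affine and minimal at $0$, hence constant. The endpoint gives a minimizer of rank less than $k$, which is a contradiction. □

Consider now the smooth problem
$$(Q):\quad\min\Big(\frac{f_1(X)}{g_1(X)},\dots,\frac{f_n(X)}{g_n(X)}\Big)\quad\text{subject to }X\in C,$$
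where $f_i\ge0$ and $g_i>0$ are of class $C^1$. Here $K=\operatorname{conv}\{A_1,\dots,A_n\}$, with
$$A_i=\nabla f_i(\bar X)-\frac{f_i(\bar X)}{g_i(\bar X)}\nabla g_i(\bar X).\tag{3.7}$$
Taking $M=n$ and $d\le n-1$, we obtain the following.

**Corollary 3.7.** *Let $\bar X$ be weakly locally Pareto minimal for $(Q)$, of rank $r-k$ with $k\ge1$. Some convex combination of the $A_i$ has norm at most $c\,\omega(n,k)\max_i\|A_i\|$. Some convex combination, possibly a different one, has rank at most $\max\{0,\frac{n-1}k-\frac{k+1}2\}$. If $n<N_k$, some convex combination vanishes.*

## 4. Lower bounds

Fix any $\bar X\in C$ of rank $p=r-k$, with $k\ge1$. Let $\varepsilon_n(\bar X)$ be the supremum of $\operatorname{dist}(0,K)$ over all problems $(Q)$ with $n$ ratios for which $\bar X$ is weakly locally Pareto minimal and the matrices (3.7) have norm at most $1$.

In our examples $\bar X$ is even *strictly Pareto minimal*: at every other point of $C$, some objective is larger than at $\bar X$.

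**Lemma 4.1.** *Let $m\le\min\{a,b\}-p$. Let $B_1,\dots,B_n\in\mathbb R^{m\times m}$ satisfy*
$$\max_i\langle B_i,Y\rangle\ge0\quad\text{for all }Y\in\mathcal R_k.\tag{4.1}$$
*Then there is a problem $(Q)$ with analytic data for which $\bar X$ is strictly Pareto minimal, and for which the $A_i$ are the images of the $B_i$ under a linear isometry that preserves ranks.*

*Proof.* After orthogonal changes of bases, $\bar X$ has an invertible upper left $p\times p$ block $\bar X_{11}$, and its other three blocks vanish. Define the polynomial map
$$\Sigma(X)=\frac{\det(X_{11})X_{22}-X_{21}\operatorname{adj}(X_{11})X_{12}}{\det\bar X_{11}},$$
with $\Sigma(X)=X$ if $p=0$. Then $\Sigma(\bar X)=0$, and the derivative of $\Sigma$ at $\bar X$ is $D\mapsto D_{22}$.

Let $X\in C$. If $X_{11}$ is invertible, $\Sigma(X)$ is a nonzero multiple of a Schur complement, and has rank $\operatorname{rank}X-p\le k$. Otherwise $\operatorname{rank}\Sigma(X)\le\operatorname{rank}\operatorname{adj}(X_{11})\le1\le k$.

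Pad the $B_i$ with zeros to the size of $X_{22}$, which preserves (4.1). The functions
$$f_i(X)=\exp\big(\langle B_i,\Sigma(X)\rangle+\|X-\bar X\|^2\big),\qquad g_i(X)=1$$
have the required properties. □

**Theorem 4.2.** *The following statements hold.*

(i) *$\varepsilon_n(\bar X)=0$ if and only if $n<N_k$.*

(ii) *For every $\eta\in(0,1]$ there is $\kappa_\eta>0$, depending only on $\eta$, such that*
$$\kappa_\eta\min\{1,\omega(n,k)\}\le\varepsilon_n(\bar X)\le\min\{1,c\,\omega(n,k)\}$$
*whenever $n\ge(1+\eta)N_k$ and $\min\{a,b\}\ge r+k$.*

*Proof.* By Corollary 3.7, only the lower bounds remain. Let $k<m\le\min\{a,b\}-p$. Let $\mathcal E$ be the space of symmetric $m\times m$ matrices of trace zero, of dimension $d=m(m+1)/2-1$. Suppose that $S_1,\dots,S_n\in\mathcal E$ have norm $1$ and that, for some $\tau\in(0,1]$,
$$\max_i\langle S_i,E\rangle\ge\tau\|E\|\quad\text{for all }E\in\mathcal E.\tag{4.2}$$
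Repetitions are allowed, so a family with fewer than $n$ elements also suffices. We claim that
$$\varepsilon_n(\bar X)\ge\tau\sqrt{\frac{m-k}{2m}}.\tag{4.3}$$

Put $\delta=\tau\sqrt{(m-k)/m}$ and $B_i=(S_i-\delta I/\sqrt m)/\sqrt2$. Since $I\perp\mathcal E$, each $B_i$ has norm at most $1$, and each convex combination of them has norm at least $\delta/\sqrt2$.

Let $Y\in\mathcal R_k$, $\lambda=\operatorname{tr}Y/m$ and $E=(Y+Y^\top)/2-\lambda I\in\mathcal E$. Every unit vector $v\in\ker Y$ satisfies $v^\top Ev=-\lambda$. Since $\dim\ker Y\ge m-k$, we get $\|E\|\ge|\lambda|\sqrt{m-k}$. Therefore
$$\sqrt2\max_i\langle B_i,Y\rangle\ge\tau|\lambda|\sqrt{m-k}-\delta\lambda\sqrt m\ge0.$$
Lemma 4.1 now gives (4.3).

To obtain (4.2), we use standard approximations of the ball by polytopes with few vertices (compare [4]). Split $\mathcal E$ into $j$ nonzero orthogonal subspaces of dimension at most $\ell$. Every $E$ has a projection of norm at least $\|E\|/\sqrt j$ on one of them. There are two useful choices.

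(a) Take the vertices of a regular simplex inscribed in the unit sphere of each subspace. This gives $d+j$ matrices and $\tau=1/(\ell\sqrt j)$.

(b) Take a $\frac12$-net with at most $5^\ell$ points in each of these spheres. This gives at most $j5^\ell$ matrices and $\tau=1/(2\sqrt j)$.

– *Proof of* (i). Take $m=k+1$, which is allowed because $r<\min\{a,b\}$. Choice (a) with $j=1$ uses $d+1=N_k$ matrices. So $\varepsilon_n(\bar X)>0$ for all $n\ge N_k$.

– *Proof of* (ii). Put $\theta=\sqrt{1+\eta/2}-1$ and $m=k+1+\lfloor\theta k\rfloor$. Then $m\le2k\le\min\{a,b\}-p$, and
$$\frac{m-k}m\ge\frac\theta{1+\theta},\qquad d\le3k^2,\qquad d<\Big(1+\frac\eta2\Big)N_k.$$
In particular, $n-d\ge\eta N_k/2\ge\eta d/3$.

- If $n\le5d$, use (a) with $j=\min\{d,n-d\}$ and $\ell=\lceil d/j\rceil\le6/\eta$. Here $\omega(n,k)\le\sqrt{\log17}/k<2/k$. Thus
$$\tau\ge\frac{\eta}{6\sqrt d}\ge\frac{\eta}{21}\,\omega(n,k).$$

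- If $n>5d$, use (b) with $\ell=\min\{d,\lfloor\log_5(n/d)\rfloor\}$ and $j=\lceil d/\ell\rceil$. Then $j5^\ell\le n$ and $\tau^2\ge\ell/(8d)$. Since $2+n/k^2\le(n/d)^2$, we have $\lfloor\log_5(n/d)\rfloor\ge\frac17\log(2+n/k^2)$. Thus
$$\tau\ge\tfrac1{13}\min\{1,\omega(n,k)\}.$$

In both cases, (4.3) gives the result with $\kappa_\eta=\frac\eta{21}\sqrt{\theta/(2+2\theta)}$. □

We turn to the rank. By (3.5), at least $1+k\rho+k(k+1)/2$ smooth ratios are needed to force every residual to have rank at least $\rho\ge1$. Theorem 4.2(i) shows that this is exact for $\rho=1$. Since $(k+\sqrt{2k\rho})^2\le2k^2+4k\rho$, the next result shows that, for large enough matrices, it is always correct within a factor $4$.

**Theorem 4.3.** *Let $\rho\ge1$ be an integer and $\min\{a,b\}\ge r+\rho+\lfloor\sqrt{2k\rho}\rfloor$. There is a problem $(Q)$ with at most $1+(k+\sqrt{2k\rho})^2$ ratios for which $\bar X$ is strictly Pareto minimal and every element of $K$ has rank at least $\rho$.*

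*Proof.* Put $j=\lfloor\sqrt{2k\rho}\rfloor+1$ and $m=k+\rho-1+j$. In $\mathbb R^{m\times m}$, the set $\mathcal R_k$ has dimension
$$d=k(2m-k)=k^2+2k(\rho-1)+2kj\le(k+\sqrt{2k\rho})^2.$$
The set $\mathcal R_{\rho-1}$ has codimension $(m-\rho+1)^2=(k+j)^2>d$.

We claim that a generic tuple $(S_0,\dots,S_d)$ of $m\times m$ matrices has two properties:

- no $Y\in\mathcal R_k$ of norm $1$ is orthogonal to all of $S_1,\dots,S_d$;
- no unit vector $\lambda\in\mathbb R^{d+1}$ satisfies $\sum_{i=0}^d\lambda_iS_i\in\mathcal R_{\rho-1}$.

Indeed, $Y$ ranges over a semialgebraic set of dimension $d-1$, and each $Y$ excludes a set of tuples of codimension $d$. Likewise, $\lambda$ ranges over a set of dimension $d$, and each $\lambda$ excludes a set of codimension $(k+j)^2>d$. So the excluded tuples form a semialgebraic set of positive codimension.

Fix a tuple with both properties, and put $S_{d+1}=-(S_1+\dots+S_d)$. For $Y\in\mathcal R_k$ of norm $1$, the numbers $\langle S_i,Y\rangle$, $1\le i\le d+1$, have sum zero and are not all zero. By compactness, their maximum is bounded below by a positive constant. Hence $B_i=S_i+\delta S_0$, $1\le i\le d+1$, satisfy (4.1) for small $\delta>0$.

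Every convex combination of the $B_i$ is a combination of $S_0,\dots,S_d$ in which $S_0$ has coefficient $\delta\neq0$. So it has rank at least $\rho$. Lemma 4.1 completes the proof. □

**Remark 4.4.** For set-valued data, the size of the convexificators cannot be replaced by the number of ratios. Let $f_1,\dots,f_M$ come from Lemma 4.1, and put
$$F_1(X)=\big[\max_if_i(X),\ 1+\max_if_i(X)\big],\qquad G_1(X)=\{1\}.$$
Then $(\bar X,1)$ is minimal, and $\{A_1,\dots,A_M\}$ is an upper semi-regular convexificator of $\sigma_1$ at $\bar X$. So the lower bounds of this section hold for a single set-valued ratio, with $M$ in place of $n$.

**Example 4.5.** Let $C=\{X\in\mathbb R^{2\times2}:\det X=0\}$ and $\bar X=0$, so that $k=1$ and $N_1=3$. By Corollary 3.7, the KKT rule is valid at $\bar X$ for two smooth ratios, although the tangent cone $C$ is not convex. Now put $u=(x_{12}+x_{21})/2$ and take the three objectives
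$$e^{u-x_{11}},\qquad e^{u-x_{22}},\qquad e^{-u}.$$
If all three are less than $1$, then $x_{11},x_{22}>u>0$. This gives $x_{11}x_{22}>u^2\ge x_{12}x_{21}$, so $X\notin C$. Hence $\bar X$ is weakly Pareto minimal. The three gradients at $\bar X$ are linearly independent, so (3.1) fails.

## 5. Conclusion

On the matrices of bounded rank, the Guignard constraint qualification holds everywhere. At a point of rank deficiency $k\ge1$, it guarantees the KKT rule exactly for fewer than $(k+1)(k+2)/2$ smooth ratios. When this threshold is exceeded by a fixed factor and $\min\{a,b\}\ge r+k$, the worst residual has order $\min\{1,k^{-1}\sqrt{\log(2+n/k^2)}\}$. We have not determined its order when $n/N_k$ tends to $1$ from above, nor closed the factor $4$ between Theorems 3.6 and 4.3 for $\rho\ge2$.
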